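# Positive Regression Dependence on Gaussian Quadratic Forms and Multi-scale Tests of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel tests of independence are often run at several bandwidths and combined by the Benjamini–Hochberg rule. The usual justification needs positive regression dependence among the statistics, whose null limits are Gaussian quadratic forms. Let $Q$ be a non-negative quadratic form in a centered Gaussian element $Z$. We prove that the probability that $Z$ lies in a closed symmetric convex set, given $Q\le q$, is always non-increasing in $q$. This strengthens the Gaussian correlation inequality for ellipsoids. Given $Q=q$, the probability is non-increasing for every such set if and only if $Q$ has rank one or its largest eigenvalue is repeated. The same argument gives a necessary and sufficient condition for Efron's monotonicity property of independent gamma variables. It follows that the Benjamini–Hochberg rule controls the false discovery rate for arbitrarily overlapping weighted sums of squares of independent normal variables, provided that the largest weight is repeated in each true null statistic. Otherwise, an explicit adjustment of the null law ensures control. As an application, we obtain asymptotic control, under independence and local alternatives, for rank tests based on a reflected Gaussian kernel and any fixed finite collection of bandwidths and groups of variables.

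## 1 Introduction

Many nonparametric tests of independence use the squared length of an empirical process. Examples include the distance covariance test (Székely et al., 2007), the copula based kernel test of Póczos et al. (2012) and the dHSIC test (Pfister et al., 2018). The null limit of such a statistic is a Gaussian quadratic form $\sum_j\lambda_jZ_j^2$. Since the power depends on a bandwidth, Roy et al. (2019) computed a rank statistic of this kind at $m$ bandwidths and rejected independence when some ordered p-value $p_{(i)}$ fell below $i\alpha/m$. This is the test of Simes (1986), and it rejects exactly when the rule of Benjamini and Hochberg (1995), henceforth the BH rule, makes a discovery. Benjamini and Yekutieli (2001) proved that the BH rule is valid under positive regression dependence. Roy et al. left this property unproved for their statistics and supported it by the positive correlations seen in simulations. Correlations cannot decide the matter, because two non-negative quadratic forms in a centered Gaussian vector are never negatively correlated.

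Classical inequalities give partial information. If all positive eigenvalues of a form $Q$ are equal, the theorem of Anderson (1955) shows that $\Pr(Z\in K\mid Q=q)$ is non-increasing for every symmetric convex set $K$. The case of rank one underlies the inequality of Šidák (1967). For unequal eigenvalues, Hargé (1999) proved that $\Pr(Z\in K\mid Q\le q)\ge\Pr(Z\in K)$, and Royen (2014) extended this from ellipsoids to all symmetric convex sets. These two results give positive quadrant dependence, which is weaker than regression dependence (Lehmann, 1966). In another direction, Efron (1965) showed that independent variables with log-concave densities increase stochastically with their sum (see Saumard and Wellner, 2018, for bivariate extensions). But a $\chi^2_1$ density is not log-concave, so Efron's theorem covers a quadratic form only when *every* eigenvalue is repeated.

The validity of the BH rule for squared Gaussian statistics is known to be delicate. Sarkar (1998) proved the Simes inequality under multivariate total positivity. For two-sided normal tests, which correspond to forms of rank one, Dobriban (2026) showed that the false discovery rate (FDR) can exceed its nominal level, and Lei (2026) showed that the ratio is unbounded. Under the global null hypothesis for these tests, Wei (2026) obtained the bound $e\alpha$. Zhang (2026) obtained the bound $\alpha$ for several classes of covariance matrices, and for all of them at levels that are small enough in terms of $m$.

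In this article, we determine exactly when every even convex statistic is positively regression dependent on a given Gaussian quadratic form. The answer involves only the two largest eigenvalues. We also show that the weaker monotonicity given $Q\le q$ holds for every form. Both results come from a formula for the derivative of a conditional expectation, which is obtained by holding $q$ fixed and moving the eigenvalues. The formula also yields FDR control, without any inflation factor, for forms that are diagonal in a common basis. The statistics of Roy et al. (2019) acquire such a basis when their kernel is reflected at the boundary of the unit cube. We do not settle the exact level of their original test.

Section 2 presents the monotonicity theorems. Section 3 derives their consequences for the BH rule, and Section 4 applies these to multi-scale tests of independence. Section 5 summarizes the results and their limitations. The proofs are collected in the Appendix.

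## 2 Regression dependence on a quadratic form

Let $Z$ be a centered Gaussian element of a separable real Hilbert space, of finite or infinite dimension. By a *quadratic form* in $Z$, we mean a variable $Q=\|\Lambda Z\|^2$, not almost surely zero, where $\Lambda$ is a bounded linear operator. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the covariance operator of $\Lambda Z$. Their number, which may be infinite, is the rank of $Q$. We have
$$Q=\sum_j\lambda_jZ_j^2,$$
where the $Z_j$ are independent $N(0,1)$ variables and continuous linear functionals of $Z$. The law of $Q$ is continuous and has support $[0,\infty)$. A set $K$ is called symmetric if $K=-K$.

For a bounded variable $V$, we say that $\mathrm E(V\mid Q=q)$ is non-increasing if
$$\mathrm E(V\mid Q\in I)\ge \mathrm E(V\mid Q\in J)\tag{1}$$
whenever $I,J\subset(0,\infty)$ are intervals of positive length and $I$ lies to the left of $J$. This is equivalent to the existence of a non-increasing version of the conditional expectation. It implies that $\mathrm E(V\mid Q>q)$ is non-increasing. We use the analogous convention for "non-decreasing" and for sums of gamma variables. Our main result is the following.

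**Theorem 1.** *Let $Q$ be a quadratic form in a centered Gaussian element $Z$.*

*(a) For every closed symmetric convex set $K$, the probability $\Pr(Z\in K\mid Q\le q)$ is non-increasing in $q>0$.*

*(b) The probability $\Pr(Z\in K\mid Q=q)$ is non-increasing for every closed symmetric convex set $K$ if and only if $Q$ has rank one or $\lambda_1=\lambda_2$.*

No relation between $K$ and the principal axes of $Q$ is assumed. So, when $\lambda_1=\lambda_2$, every continuous even convex function of $Z$ is positively regression dependent on $Q$. This includes every other quadratic form and every maximum of finitely many forms.

Letting $q\to\infty$ in part (a) gives Hargé's inequality. Part (a) also has a direct statistical reading. When centered Gaussian estimation errors are conditioned on a quadratic balance criterion, tightening the criterion cannot reduce the coverage of any symmetric convex region. For the Mahalanobis criterion, whose eigenvalues are equal, such monotonicity is known in the theory of rerandomization (Li et al., 2018).

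In view of Royen's theorem, one might expect part (a) to hold with an arbitrary norm in place of $Q$. In fact, it already fails for the maximum of two quadratic forms.

**Example 1.** Let $(U,V,W)$ be standard normal on $\mathbb R\times\mathbb R\times\mathbb R^k$, and put
$$M=\max\bigl\{U^2+V^2,\ (\sqrt{2k}\,U^2+\|W\|^2)/k\bigr\}.$$
Let $\nu$ be the law of $(U,V)$ given $U^2+V^2\le1$, and let $\psi(u)=\nu(|V|\le1/2\mid U=u)$. This function is non-constant and non-decreasing in $|u|$. Writing $\Phi$ for the standard normal distribution function, the central limit theorem gives
$$\Pr\bigl(|V|\le 1/2\ \big|\ M\le1+t\sqrt{2/k}\bigr)\longrightarrow\frac{\mathrm E_\nu[\psi(U)\Phi(t-U^2)]}{\mathrm E_\nu[\Phi(t-U^2)]}\qquad(k\to\infty).$$
At $t=0$, the limit is strictly below $\mathrm E_\nu\psi(U)$, because $\Phi(-u^2)$ strictly decreases in $|u|$. It tends to $\mathrm E_\nu\psi(U)$ as $t\to\infty$. Hence $\Pr(|V|\le1/2\mid M\le q)$ is not non-increasing when $k$ is large.

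The difficulty in Theorem 1 is that, for unequal eigenvalues, the conditional law of the direction of $\Lambda Z$ changes with $q$. One cannot pass from one level set to another by a dilation. Lemma L1 in the Appendix writes the derivative in $q$ as a positive mixture of coordinate-wise dilations under other Gaussian laws. These dilations are faster along longer axes, and Lemma L2 shows that such dilations move mass out of every symmetric convex set. Lemma L1 holds for gamma variables of arbitrary shapes, and it leads to the next result.

**Theorem 2.** *Let $X_1,\ldots,X_N$ be independent gamma variables with shapes $a_j>0$ and rates $b_j>0$. Put $\mathbf X=(X_1,\ldots,X_N)$ and $S=\sum_jX_j$. Let $g$ range over the bounded Borel functions that are non-decreasing in each coordinate.*

*(a) $\mathrm E\{g(\mathbf X)\mid S\le q\}$ is non-decreasing in $q$ for every $g$.*

*(b) $\mathrm E\{g(\mathbf X)\mid S=q\}$ is non-decreasing for every $g$ if and only if all rates are equal, or the shapes of the variables with the smallest rate add up to at least $1$.*

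Efron's theorem gives the monotonicity in part (b) when the total shape at each distinct rate is at least $1$. Theorem 2 shows that the condition matters only at the smallest rate.

## 3 Control of the false discovery rate

Given $m$ p-values and $\alpha\in(0,1)$, the BH rule rejects the hypotheses with the $\mathcal R$ smallest p-values, where $\mathcal R=\max\{i:p_{(i)}\le i\alpha/m\}$ and $\max\emptyset=0$. The FDR is the expectation of the number of false rejections divided by $\max(\mathcal R,1)$. When all hypotheses are true, it is the size of the Simes test.

Suppose that a statistic has the null law of $Q=\sum_j\lambda_jZ_j^2$. Define
$$Q^*=Q+(\lambda_1-\lambda_2)Z_2^2,\tag{2}$$
with $Q^*=Q$ in the case of rank one. For an observed value $t$, we call $\Pr(Q\ge t)$ the *exact* p-value and $\Pr(Q^*\ge t)$ the *adjusted* p-value. They coincide when the rank is one or $\lambda_1=\lambda_2$.

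Now let $W_l\sim N(\theta_l,1)$ be countably many independent variables, and consider
$$Q_i=\sum_lw_{il}W_l^2,\qquad H_i:\ \theta_l=0\text{ whenever }w_{il}>0\qquad(i=1,\ldots,m).\tag{3}$$
Here $w_{il}\ge0$ and $0<\sum_lw_{il}(1+\theta_l^2)<\infty$. The statistics may share their variables in any pattern. Let $m_0$ be the number of true hypotheses.

**Theorem 3.** *Consider model (3).*

*(a) The BH rule applied to the adjusted p-values satisfies $\mathrm{FDR}\le m_0\alpha/m$ for all $m$, $\alpha$ and $\theta$. The same bound holds for the exact p-values if, for every true $H_i$, the largest weight of $Q_i$ is repeated or is its only positive weight.*

*(b) Let $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$ be any summable sequence of at least two positive weights. There are arbitrarily small levels $\alpha$, each with a model of the form (3), such that $m=2$, $m_0=1$, the true null statistic has these weights, and the BH rule applied to the exact p-values has $\mathrm{FDR}>m_0\alpha/m$.*

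Thus the eigenvalue condition of Theorem 1 also identifies the null statistics that can be used without adjustment in every model of the form (3). For two statistics under the global null hypothesis, Theorem 1 removes the need for a common basis.

**Corollary 1.** *For any two quadratic forms in a centered Gaussian element, the Simes test based on their adjusted p-values rejects with probability at most $\alpha$.*

With three forms and no common basis, joint regression dependence can fail even when every eigenvalue is repeated. A related phenomenon for forms of rank one was found by Šidák (1971).

**Example 2.** Let $U,V$ be independent standard normal vectors in $\mathbb R^k$. The variables $Q_1=\|U\|^2$, $Q_2=\|V+U\|^2/2$ and $Q_3=\|V-U\|^2/2$ all have the $\chi_k^2$ law. Since $\min(Q_2,Q_3)=(\|U\|^2+\|V\|^2)/2-|\langle U,V\rangle|$, we have
$$\mathrm E\{\min(Q_2,Q_3)\mid Q_1=q\}=(k+q)/2-\sqrt{2q/\pi}.$$
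This decreases for $q<2/\pi$.

## 4 Multi-scale tests of independence

Let $\mathbf X=(X_1,\ldots,X_d)$, $d\ge2$, now denote a random vector with continuous marginals and copula $\mathsf C$. Roy et al. (2019) measured its dependence by the Gaussian kernel distance between $\mathsf C$ and the uniform copula, divided by the corresponding distance for the comonotone copula $\mathsf M$. We keep this construction but use the reflected Gaussian kernel, which is familiar from density estimation (see, e.g., Botev et al., 2010).

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, $e_0=1$ and $e_k(u)=\sqrt2\cos(\pi ku)$ for $k\ge1$. For $u,v\in[0,1]$, put
$$\kappa_\sigma(u,v)=\sum_{l\in\mathbb Z}\{\phi_\sigma(u-v+2l)+\phi_\sigma(u+v+2l)\}=\sum_{k\ge0}e^{-\pi^2\sigma^2k^2/2}e_k(u)e_k(v).\tag{4}$$
The second equality is Poisson summation. The eigenfunctions of this kernel do not depend on $\sigma$.

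For $\mathbf k\in\{0,1,\ldots\}^d$, write $e_{\mathbf k}(\mathbf u)=\prod_je_{k_j}(u_j)$ and $\mu_{\mathbf k}(\sigma)=e^{-\pi^2\sigma^2\|\mathbf k\|^2/2}$. With $\mathbf S,\mathbf S'$ drawn independently from $\mathsf C$, the squared kernel distance from the uniform copula is
$$\Gamma_\sigma(\mathsf C)=\mathrm E\prod_{j=1}^d\kappa_\sigma(S_j,S_j')-1=\sum_{\mathbf k\ne\mathbf 0}\mu_{\mathbf k}(\sigma)\{\mathrm Ee_{\mathbf k}(\mathbf S)\}^2.\tag{5}$$
The measure $J_\sigma(\mathbf X)=\{\Gamma_\sigma(\mathsf C)/\Gamma_\sigma(\mathsf M)\}^{1/2}$ retains the invariance of the original one, and its extreme values can be identified in every dimension.

**Lemma 1.** *For all $d\ge2$ and $\sigma>0$, $J_\sigma(\mathbf X)$ lies in $[0,1]$ and is unchanged by permutations and strictly monotone transformations of the coordinates. It equals $0$ if and only if the coordinates are independent. It equals $1$ if and only if every pair of coordinates is comonotone or countermonotone.*

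Given $n\ge2$ independent observations, let $Y_j^{(i)}=(R_j^{(i)}-1/2)/n$, where $R_j^{(i)}$ is the rank of the $i$th observation in the $j$th coordinate. Put $\xi_{\mathbf k}=n^{-1/2}\sum_ie_{\mathbf k}(\mathbf Y^{(i)})$. To test mutual independence within a group $A\subset\{1,\ldots,d\}$ with $|A|\ge2$, we use
$$T_{A,\sigma}=\frac1n\sum_{i,i'=1}^n\Bigl\{\prod_{j\in A}\kappa_\sigma\bigl(Y_j^{(i)},Y_j^{(i')}\bigr)-1\Bigr\}=\sum_{\mathbf k\ne\mathbf 0,\ \mathrm{supp}(\mathbf k)\subset A}\mu_{\mathbf k}(\sigma)\,\xi_{\mathbf k}^2.\tag{6}$$

The largest eigenvalue of its null limit has multiplicity $\binom{|A|}2$, so an adjustment is needed only for pairs. Put $T^*_{A,\sigma}=T_{A,\sigma}$ if $|A|\ge3$. If $|A|=2$, put
$$T^*_{A,\sigma}=T_{A,\sigma}+\bigl(e^{-\pi^2\sigma^2}-e^{-5\pi^2\sigma^2/2}\bigr)\xi_{\mathbf k}^2,$$
where $\mathbf k$ has entries $(1,2)$ on $A$ and zero elsewhere. The p-value of an observed $T_{A,\sigma}=t$ is defined as the probability of $\{T^*_{A,\sigma}\ge t\}$ when the $d$ rank vectors are independent uniform permutations. This calibration does not involve the marginal distributions.

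**Theorem 4.** *Fix $d$ and any finite list $(A_1,\sigma_1),\ldots,(A_m,\sigma_m)$, in which groups may overlap or be repeated. Apply the BH rule at level $\alpha$ to the corresponding p-values.*

*(a) Suppose that the copula has density $1+n^{-1/2}\delta$ for a fixed bounded function $\delta$, and that $m_0$ of the listed groups consist of independent variables. Then $\limsup_{n\to\infty}\mathrm{FDR}\le m_0\alpha/m$. In particular, under mutual independence the multi-scale test has asymptotic size at most $\alpha$.*

*(b) Under any fixed distribution with continuous marginals, each false hypothesis in the list is rejected with probability tending to $1$.*

Taking every $A_i=\{1,\ldots,d\}$ with $d\ge3$ gives the aggregation rule of Roy et al. (2019), with unadjusted p-values, for the kernel (4).

## 5 Discussion

We have characterized the Gaussian quadratic forms on which all even convex statistics are positively regression dependent, and we have proved a monotone version of the correlation inequality for all ellipsoids. The same eigenvalue condition determines when exact p-values can always be used in the BH rule for weighted sums of squares of independent normal variables.

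Some questions remain. The limits in Theorem 5 of Roy et al. (2019) are squared norms of linear transforms of one Gaussian process, so Theorem 1(a) and Corollary 1 apply to any two of them. Theorem 3, however, needs a common basis, and it does not cover their unreflected kernel. Example 2 shows that joint regression dependence cannot be expected in general without such a basis. A version of Corollary 1 for arbitrarily many forms would contain the Simes inequality for two-sided normal tests, which Zhang (2026) records as open. Finally, Theorem 4 is asymptotic and keeps the list of tests fixed. We have not studied finite samples, growing lists, or the FDR under non-local alternatives.

## Appendix

We use the following known facts.

**Theorem T1** (Prékopa, 1973; Borell, 1974). *If $f(x,y)$ is log-concave on a product of Euclidean spaces and integrable in $y$ for each $x$, then $\int f(x,y)\,dy$ is log-concave. If $Z'$ is a centered Gaussian element of a separable Hilbert space and $K$ is closed and convex, then $v\mapsto\Pr(Z'+v\in K)$ is log-concave.*

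Fix shapes $a_1,\ldots,a_N>0$ with sum $a$. For $b\in\mathbb R^N$, put $w_b(x)=\prod_jx_j^{a_j-1}e^{-b_jx_j}$. For a function $g$ on $(0,\infty)^N$, define
$$[g](q,b)=q^{a-1}\int_\Delta g(qu)\prod_ju_j^{a_j-1}e^{-qb_ju_j}\,du_1\cdots du_{N-1},$$
where $\Delta$ is the unit simplex. For continuous $\varphi$ with compact support in $(0,\infty)$, we then have
$$\int_0^\infty\varphi(q)[g](q,b)\,dq=\int_{(0,\infty)^N}\varphi\Bigl(\sum_jx_j\Bigr)g(x)w_b(x)\,dx.\tag{E1}$$
For positive rates, $[g]/[1]$ is therefore $\mathrm E\{g(\mathbf X)\mid S=q\}$ in the notation of Theorem 2.

Call $g$ *regular* if it is continuously differentiable and $g,x_1\partial_1g,\ldots,x_N\partial_Ng$ are bounded on bounded sets. For such $g$, differentiation under the integral sign shows that $[g]$ is continuously differentiable in $q$. Both $[g]$ and $\partial_q[g]$ are smooth in $b$, and the derivatives in $q$ and $b$ commute.

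**Lemma L1.** *Suppose that $1\le\ell<N$ and $a_1+\cdots+a_\ell\ge1$. Let*
$$\mathcal B=\{b\in\mathbb R^N:\ b_1=\cdots=b_\ell\le b_{\ell+1}\le\cdots\le b_N\}.$$
*For each $q>0$ and $b\in\mathcal B$, there are a continuous curve $b(t)\in\mathcal B$, $t\ge0$, and continuous functions $c_1(t)\ge\cdots\ge c_N(t)>0$ such that every regular $g$ satisfies*
$$\frac{\partial}{\partial q}\,\frac{[g](q,b)}{[1](q,b)}=\frac1{[1](q,b)}\int_0^\infty\sum_{j=1}^Nc_j(t)\,[x_j\partial_jg]\bigl(q,b(t)\bigr)\,dt.\tag{E2}$$

**Proof.** The proof has three steps.

*First step: an integration by parts.* Apply (E1) to $x_j\partial_jg$ with a smooth $\varphi$, and integrate by parts in $x_j$. The boundary term vanishes because $x_j^{a_j}g\to0$ as $x_j\to0$. The right side of (E1) becomes
$$-\int\{x_j\varphi'+(a_j-b_jx_j)\varphi\}\,g\,w_b\,dx.$$
Using (E1) again, and noting that $\varphi$ is arbitrary and that all terms below are continuous in $q$, we get
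$$[x_j\partial_jg]=(\partial_q+b_j)[x_jg]-a_j[g].\tag{E3}$$
Directly from the definition, we also have
$$[x_jg]=-\frac{\partial[g]}{\partial b_j},\qquad\sum_j[x_jg]=q[g],\qquad[g](q,b+t\mathbf 1)=e^{-tq}[g](q,b).\tag{E4}$$

*Second step: the curve.* Fix $q$ and define the smooth function $s(b)=\partial_q\log[1](q,b)$ on $\mathbb R^N$. By (E4), $s(b+t\mathbf 1)=s(b)-t$. We claim that
$$s(b)+b_1>0\qquad(b\in\mathcal B).\tag{E5}$$
Write $a_*=a_1+\cdots+a_\ell$. For $b\in\mathcal B$,
$$e^{b_1q}[1](q,b)=C\int_0^q(q-x)^{a_*-1}f(x)\,dx,$$
where $C>0$ and $f$ is the convolution of the functions $x^{a_j-1}e^{-(b_j-b_1)x}$, $j>\ell$. The function $f$ is positive and continuous on $(0,\infty)$ and integrable near $0$. The derivative of the integral in $q$ is $f(q)$ if $a_*=1$, and $(a_*-1)\int_0^q(q-x)^{a_*-2}f(x)\,dx$ if $a_*>1$. It is positive in both cases, which proves (E5).

The functions $c_j(b)=1/\{s(b)+b_j\}$ are therefore smooth and positive on a neighborhood of $\mathcal B$. On $\mathcal B$, they are non-increasing in $j$. Starting from the given $b$, solve
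$$\frac{d}{dt}b_j(t)=c_j(b(t)),\qquad j=1,\ldots,N.$$
Along the solution,
$$\frac d{dt}(b_j-b_k)=-c_jc_k\,(b_j-b_k).$$
So ties and order are preserved, and no difference grows in absolute value. Hence $b(t)-b_1(t)\mathbf 1$ stays in a compact subset of $\mathcal B$. The $c_j$ are invariant under translation by multiples of $\mathbf 1$, so they stay between two positive constants. Consequently, the solution exists for all $t\ge0$, and $b_1(t)\to\infty$. Put $c_j(t)=c_j(b(t))$.

*Third step: differentiation along the curve.* Write $F=[g]$ and $F'=\partial_q[g]$, viewed as functions of $b$, and put
$$\Psi=F'-sF,\qquad\mathcal D=\sum_jc_j\frac{\partial}{\partial b_j}.$$
The left side of (E2) equals $\Psi/[1]$. Multiply (E3) by $c_j$ and sum over $j$. Using $c_jb_j=1-sc_j$ and (E4), we obtain
$$\begin{aligned}\sum_jc_j[x_j\partial_jg]&=-\mathcal DF'+s\,\mathcal DF+\Bigl(q-\sum_ja_jc_j\Bigr)F\\&=-\mathcal D\Psi+\Bigl(q-\sum_ja_jc_j-\mathcal Ds\Bigr)F.\end{aligned}$$
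The expression in the last parentheses does not depend on $g$. For $g=1$, the left side is zero, $\Psi$ vanishes identically, and $F>0$. So that expression is zero. For every regular $g$, it follows that
$$\frac d{dt}\Psi(b(t))=-\sum_jc_j(t)\,[x_j\partial_jg](q,b(t)).$$
Finally, (E4) gives $\Psi(b(t))=e^{-qb_1(t)}\Psi(b(t)-b_1(t)\mathbf 1)$, which tends to $0$ by the second step. Integrating over $t\ge0$ proves (E2). ∎

The next lemma is a weighted form of the spherical inequality of Fefferman et al. (1972). The device of converting a surface integral into a second derivative of an integral over the ball comes from their work.

**Lemma L2.** *Let all $a_j=1/2$. Let $h$ be a smooth, even, log-concave function on $\mathbb R^N$, and define*
$$g(x)=2^{-N}\sum_{\varepsilon\in\{-1,1\}^N}h(\varepsilon_1\sqrt{x_1},\ldots,\varepsilon_N\sqrt{x_N}).\tag{E6}$$
*Then $g$ is regular. If $b_1\le\cdots\le b_N$ and $c_1\ge\cdots\ge c_N\ge0$, then $\sum_jc_j[x_j\partial_jg](q,b)\le0$ for all $q>0$.*

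**Proof.** Under the substitution $x_j=y_j^2$, the function $x_j\partial_jg$ is the average of $y_j\partial_jh(y)/2$ over the signs of the coordinates. This proves regularity. By summation by parts in $j$, it suffices to show that $\sum_{j\le k}[x_j\partial_jg]\le0$ for each $k$. This sum is a positive multiple of
$$\int_{\|y\|^2=q}\ \sum_{j\le k}y_j\partial_jh(y)\,e^{-\sum_lb_ly_l^2}\,dS(y),\tag{E7}$$
where $dS$ is surface measure. An even log-concave function is non-increasing along every ray from the origin. So the integrand is non-positive when $k=N$.

Let $k<N$. Write $y=(\rho(v)u,v)$, where $u$ is a unit vector in $\mathbb R^k$, $v=(v_{k+1},\ldots,v_N)$ and $\rho(v)=(q-\|v\|^2)^{1/2}$. Surface measure is proportional to $\rho(v)^{k-2}\,dv\,du$, where $du$ is counting measure if $k=1$. Put $\beta(u)=\sum_{j\le k}b_ju_j^2$, $h_u(z,v)=h(zu,v)$ and
$$\omega_u(v)=\rho(v)^{k-1}\exp\Bigl\{-\sum_{j>k}\bigl(b_j-\beta(u)\bigr)v_j^2\Bigr\}.$$
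Then (E7) is a positive multiple of
$$\int e^{-q\beta(u)}\int_{\|v\|^2<q}\partial_zh_u(\rho(v),v)\,\omega_u(v)\,dv\,du.\tag{E8}$$

Since $\beta(u)\le b_j$ for $j>k$, the function $\omega_u$ is even and log-concave on the ball. By Theorem T1,
$$\Theta(t)=\iint_{z^2+\|v\|^2<q}h_u(z+t,v)\,\omega_u(v)\,dz\,dv$$
is log-concave. It is also smooth and even, so $\Theta''(0)\le0$. Integrating first in $z$ gives
$$\Theta''(0)=\int\{\partial_zh_u(\rho(v),v)-\partial_zh_u(-\rho(v),v)\}\,\omega_u(v)\,dv=2\int\partial_zh_u(\rho(v),v)\,\omega_u(v)\,dv.$$
The last equality uses $\partial_zh_u(-z,v)=-\partial_zh_u(z,-v)$. Thus the inner integral in (E8) is non-positive for every $u$. ∎

All our necessity statements rest on the following lemma.

**Lemma L3.** *Let $X$ be a gamma variable with shape $a<1$ and rate $b$. Let $R\ge0$ be independent of $X$, with $\mathrm Ee^{b'R}<\infty$ for some $b'>b$. Suppose that $0<\Pr(R\le r_0)<1$. Then $G(q)=\Pr(R\le r_0\mid X+R>q)$ has a limit $G_\infty$ as $q\to\infty$, and $G(q)<G_\infty$ for all large $q$. In particular, $G$ is not non-increasing.*

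**Proof.** Let $\widetilde\Pr$ and $\widetilde{\mathrm E}$ refer to the law of $R$ tilted by $e^{bR}$. For $x\ge0$, the tail $\Pr(X>x)$ lies between two positive constant multiples of $(1+x)^{a-1}e^{-bx}$, and it is asymptotic to such a multiple. Hence $\Pr(X>q-r)/\Pr(X>q)$ tends to $e^{br}$, and it is bounded by $C(1+r)e^{br}$ for all $q,r\ge0$. Dominated convergence gives $G(q)\to G_\infty=\widetilde\Pr(R\le r_0)$.

For almost every $q>r_0$,
$$\Pr(R\le r_0\mid X+R=q)=\frac{\widetilde{\mathrm E}[(1-R/q)^{a-1};\,R\le r_0]}{\widetilde{\mathrm E}[(1-R/q)^{a-1};\,R<q]}.$$
Put $\eta=\widetilde{\mathrm E}R$ and $\eta_0=\widetilde{\mathrm E}(R\mid R\le r_0)$, so that $\eta_0<\eta$. The numerator equals $G_\infty\{1+(1-a)\eta_0/q+O(q^{-2})\}$. Since $(1-x)^{a-1}\ge1+(1-a)x$ on $[0,1)$, the denominator is at least $1+(1-a)\eta/q+o(q^{-1})$. So the ratio is strictly below $G_\infty$ for all large $q$. Averaging over the values of $X+R$ above $q$ completes the proof. ∎

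**Proof of Theorem 1.** Let $N$ be a positive integer not exceeding the rank of $Q$, with $N\ge2$ unless the rank is one. Put $Y_j=\sqrt{\lambda_j}Z_j$ and $Q_N=\sum_{j\le N}Y_j^2$. The vector $Y=(Y_1,\ldots,Y_N)$ has density proportional to $\exp(-\sum_jb_jy_j^2)$, where $b_j=1/(2\lambda_j)$ is non-decreasing in $j$.

By Gaussian regression, $Z=\sum_{j\le N}Y_jv_j+Z'$ for fixed vectors $v_j$ and a centered Gaussian element $Z'$ independent of $Y$. By Theorem T1 and symmetry,
$$h_0(y)=\Pr\Bigl(Z'+\sum_jy_jv_j\in K\Bigr)$$
is even and log-concave. Also, $h_0(Y)=\Pr(Z\in K\mid Y)$. Let $h$ be the convolution of $h_0$ with a centered normal density with covariance $\epsilon I$. It is smooth, even, log-concave and bounded by $1$, and it converges to $h_0$ almost everywhere as $\epsilon\to0$. Define $g$ by (E6).

*Sufficiency in (b).* We have $\mathrm E\{h(Y)\mid Q_N=q\}=[g](q,b)/[1](q,b)$. If all $b_j$ are equal, this is the average of $h$ over a sphere of radius $\sqrt q$, which is non-increasing. Otherwise, the hypothesis gives $N\ge3$ and $b_1=b_2$. Then Lemma L1 applies with $\ell=2$, and Lemma L2 shows that the integrand in (E2) is non-positive for each $t$. So the conditional expectation is again non-increasing.

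Average over intervals $I$ and $J$ as in (1), and let $\epsilon\to0$. This gives
$$\Pr(Z\in K\mid Q_N\in I)\ge\Pr(Z\in K\mid Q_N\in J).$$
If the rank is finite, take $N$ equal to the rank. Otherwise, let $N\to\infty$. Since $Q_N\to Q$ almost surely and $Q$ has a continuous law, the inequality passes to the limit.

*Part (a).* Adjoin two coordinates with shape $1/2$ and rate $0$, on which $h$ does not depend. Lemmas L1 and L2 allow arbitrary real rates, so they apply to the vector $(0,0,b_1,\ldots,b_N)$ with $\ell=2$. Since $\int_0^ux^{-1/2}(u-x)^{-1/2}dx=\pi$ for every $u>0$, integrating out the two new coordinates shows that the resulting ratio $[g]/[1]$ equals $\mathrm E\{h(Y)\mid Q_N\le q\}$. This is therefore non-increasing. The same two limits prove (a).

*Necessity in (b).* Suppose that $\lambda_1>\lambda_2>0$. Put $X=\lambda_1Z_1^2$ and $R=\sum_{j\ge2}\lambda_jZ_j^2$, and let $r_0$ be the median of $R$. Since $R$ is a quadratic form in $Z$, the event $\{R\le r_0\}$ is of the form $\{Z\in K\}$ with $K$ closed, symmetric and convex. Lemma L3 applies with $a=1/2$, $b=1/(2\lambda_1)$ and any $b'\in(b,1/(2\lambda_2))$. It shows that $\Pr(Z\in K\mid Q>q)$ is not non-increasing, so (1) fails. ∎

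**Proof of Theorem 2.** Replace $g(x)$ by $\int g(x+\epsilon v)\chi(v)\,dv$, where $\chi$ is a smooth probability density with compact support in $(0,1)^N$. This function is regular and non-decreasing in each coordinate, and it converges boundedly to $g$ almost everywhere as $\epsilon\to0$. So we may assume that $g$ is regular with $\partial_jg\ge0$.

If all rates are equal, then $\mathbf X/S$ is independent of $S$, and the monotonicity in (b) is immediate. Otherwise, order the rates and let $\ell$ be the multiplicity of the smallest. If $a_1+\cdots+a_\ell\ge1$, every term in (E2) is non-negative. This proves sufficiency in (b). If $a_1+\cdots+a_\ell<1$, apply Lemma L3 to $X=\sum_{j\le\ell}X_j$ and $R=\sum_{j>\ell}X_j$. The indicator of $\{R>r_0\}$ then violates the monotonicity.

For (a), adjoin a first coordinate with shape $1$ and rate $0$, on which $g$ does not depend. The ratio $[g]/[1]$ becomes $\mathrm E\{g(\mathbf X)\mid S\le q\}$, and (E2) applies with $\ell=1$. ∎

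**Proof of Theorem 3.** (a) We only use that every p-value is a non-increasing function of its statistic and that the p-values of the true hypotheses equal the adjusted ones. This covers both assertions. Each event $D_k=\{\mathcal R\ge k\}$ is then increasing in every $W_l^2$.

Fix a true $H_i$, and let $Q_i^*=\sum_lw_l^*W_l^2$ be obtained from $Q_i$ as in (2). The variables $w_l^*W_l^2$ with $w_l^*>0$ are independent gamma variables of shape $1/2$. Retain the $N$ with the largest weights, where $N\ge2$ unless there is only one. The conditional probability of $D_k$ given these variables is non-decreasing in each of them, because the remaining $W_l$ are independent of them. By Theorem 2(b), the conditional probability of $D_k$ given their sum is non-decreasing. Passing to the full sum as in the proof of Theorem 1, we find that $\Pr(D_k\mid Q_i^*=q)$ is non-decreasing.

Let $\tilde p$ be the survival function of $Q_i^*$ evaluated at $Q_i^*$. It is uniform, and $\tilde p\le p_i$ because $Q_i^*\ge Q_i$. Moreover, $\Pr(D_k\mid\tilde p\le t)$ is non-increasing in $t$. We finish with the telescoping argument of Benjamini and Yekutieli (2001). With $t_k=k\alpha/m$ and $D_{m+1}=\emptyset$, the contribution of $H_i$ to the FDR is
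$$\sum_{k=1}^m\frac{\Pr(p_i\le t_k,\ \mathcal R=k)}k\le\frac\alpha m\sum_{k=1}^m\bigl\{\Pr(D_k\mid\tilde p\le t_k)-\Pr(D_{k+1}\mid\tilde p\le t_k)\bigr\}\le\frac\alpha m.$$
The last step uses $\Pr(D_{k+1}\mid\tilde p\le t_k)\ge\Pr(D_{k+1}\mid\tilde p\le t_{k+1})$. Summing over the true hypotheses proves (a).

(b) Let $Q_1=\sum_{l\ge1}\lambda_lW_l^2$, with $\theta_l=0$ for $l\ge1$. Put $R=Q_1-\lambda_1W_1^2$, let $r_0$ be its median, and let $\gamma(t)=\Pr(R\le r_0\mid p_1\le t)$. By Lemma L3, $\gamma(t)<\gamma(0+)$ for all small $t$. Hence there are arbitrarily small $\alpha<1/2$ with $\gamma(\alpha/2)>\gamma(\alpha)$. Fix one, and let $r_\alpha>r_0$ be the upper $\alpha$ quantile of $R$.

Take $Q_2=R+\epsilon W_0^2$ with $\theta_0=\{(r_\alpha-r_0)/\epsilon\}^{1/2}$, so that $H_2$ is false. As $\epsilon\to0$, $Q_2$ converges in probability to $R+r_\alpha-r_0$, and its null critical value at level $\alpha$ tends to $r_\alpha$. Thus the indicator of $\{p_2>\alpha\}$ converges in probability to that of $\{R\le r_0\}$. Therefore
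$$\mathrm{FDR}=\Pr(p_1\le\tfrac\alpha2,\ p_2>\alpha)+\tfrac12\Pr(p_1\le\alpha,\ p_2\le\alpha)\longrightarrow\tfrac\alpha2\{\gamma(\alpha/2)+1-\gamma(\alpha)\}>\tfrac\alpha2.$$
Any sufficiently small $\epsilon$ gives the required model. ∎

**Proof of Corollary 1.** Define uniform variables $\tilde p_i\le p_i$ from $Q_i^*$ as above. Each $Q_i^*$ is a quadratic form in $Z$ that satisfies the condition of Theorem 1(b). For $\{i,j\}=\{1,2\}$, the event $E_j=\{p_j>\alpha\}$ agrees almost surely with a closed sublevel set of $Q_j$. So $\Pr(E_j\mid\tilde p_i\le\alpha/2)\le\Pr(E_j\mid\tilde p_i\le\alpha)$. The rejection probability is the sum over $i$ of
$$\Pr(p_i\le\tfrac\alpha2,\ E_j)+\tfrac12\Pr(p_i\le\alpha,\ E_j^c)\le\tfrac\alpha2\bigl\{\Pr(E_j\mid\tilde p_i\le\tfrac\alpha2)+1-\Pr(E_j\mid\tilde p_i\le\alpha)\bigr\}\le\tfrac\alpha2.\qquad∎$$

**Proof of Lemma 1.** By (5) and the density of cosine polynomials in $C([0,1]^d)$, $\Gamma_\sigma(\mathsf C)$ vanishes only at the uniform copula. In particular, $\Gamma_\sigma(\mathsf M)>0$. Invariance follows from (5) and the identity $\kappa_\sigma(1-u,1-v)=\kappa_\sigma(u,v)$.

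The kernel is positive, so the arithmetic–geometric mean inequality gives
$$\Gamma_\sigma(\mathsf C)+1\le\frac1d\sum_j\mathrm E\,\kappa_\sigma(S_j,S_j')^d=\Gamma_\sigma(\mathsf M)+1.$$
Equality forces $\kappa_\sigma(S_i,S_i')=\kappa_\sigma(S_j,S_j')$ almost surely for all $i,j$. Multiply this by $e_1(S_i)e_1(S_i')$ and take expectations. With $r_k=\mathrm E\,e_1(S_i)e_k(S_j)$, we get
$$e^{-\pi^2\sigma^2/2}=\sum_{k\ge1}e^{-\pi^2\sigma^2k^2/2}r_k^2.$$
Bessel's inequality gives $\sum_kr_k^2\le1$, so $r_1^2=1$. Hence either $S_j=S_i$ almost surely or $S_j=1-S_i$ almost surely. The converse follows from invariance. ∎

**Proof of Theorem 4.** First suppose that all coordinates are independent. Let $\mathbf U^{(i)}$ be the vector of marginal probability transforms of the $i$th observation. Then
$$\Delta_n=\max_{i,j}\bigl|Y_j^{(i)}-U_j^{(i)}\bigr|=O_P(n^{-1/2}).$$
Fix $\mathbf k$ with at least two non-zero entries. By Taylor's formula,
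$$\xi_{\mathbf k}=n^{-1/2}\sum_ie_{\mathbf k}(\mathbf U^{(i)})+\sum_jn^{-1/2}\sum_i\partial_je_{\mathbf k}(\mathbf U^{(i)})\bigl(Y_j^{(i)}-U_j^{(i)}\bigr)+O(\sqrt n\,\Delta_n^2).$$
Given the $j$th coordinates of all observations, the $j$th correction term is a sum of independent centered variables, with total variance $O(\Delta_n^2)$. Thus
$$\xi_{\mathbf k}=n^{-1/2}\sum_ie_{\mathbf k}(\mathbf U^{(i)})+o_P(1).\tag{E9}$$
If $\mathbf k$ has one non-zero entry, then $\xi_{\mathbf k}=0$ for large $n$, because $\sum_{r=1}^ne_k((r-\frac12)/n)=0$ for $0<k<2n$.

The same identity controls the tail of the series (6). For $0<k_j<2n$, it gives $|\mathrm E\,e_{k_j}(Y_j^{(1)})e_{k_j}(Y_j^{(2)})|\le2/(n-1)$. By independence of the coordinates, $\mathrm E\xi_{\mathbf k}^2\le2^{d+1}$ whenever some entry of $\mathbf k$ lies in this range. For every other $\mathbf k\ne\mathbf 0$, we have $\xi_{\mathbf k}^2\le2^dn\le2^d\|\mathbf k\|$. Since $\sum_{\mathbf k}\mu_{\mathbf k}(\sigma)\|\mathbf k\|<\infty$, the expected tail of (6) is small uniformly in $n$.

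(a) The alternatives $1+n^{-1/2}\delta$ are contiguous to independence. Their log-likelihood ratio is $n^{-1/2}\sum_i\delta(\mathbf U^{(i)})-\frac12\int\delta^2+o_P(1)$ under independence. By (E9), the tail bound and Le Cam's lemmas (van der Vaart, 1998, Chapter 6), the statistics $T_{A_i,\sigma_i}$ converge jointly in law to
$$Q_i=\sum_{\mathrm{supp}(\mathbf k)\subset A_i,\ |\mathrm{supp}(\mathbf k)|\ge2}\mu_{\mathbf k}(\sigma_i)\,W_{\mathbf k}^2,$$
where the $W_{\mathbf k}$ are independent $N(\theta_{\mathbf k},1)$ variables and $\theta_{\mathbf k}=\int\delta\,e_{\mathbf k}$.

This is model (3). The variables in $A_i$ are independent exactly when all the $\theta_{\mathbf k}$ appearing in $Q_i$ vanish. The largest weight of $Q_i$ belongs to the $\binom{|A_i|}2$ indices with two entries equal to $1$ and the rest zero. For a pair, the next largest belongs to the entries $(1,2)$ and $(2,1)$.

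Hence, under independence, the distribution function of $T^*_{A_i,\sigma_i}$ converges to that of the form (2) associated with $Q_i$. The convergence is uniform because the limit is continuous. So the p-values converge jointly in law to the adjusted p-values of Theorem 3, which have continuous marginal laws. The false discovery proportion is a bounded function of the p-values, and it is continuous unless some p-value equals some $k\alpha/m$. The FDR therefore converges to its value in model (3), and Theorem 3(a) completes the proof.

(b) The empirical law of the $\mathbf Y^{(i)}$ converges weakly to $\mathsf C$ almost surely. By (5) and (6), $T_{A,\sigma}/n$ has a positive limit whenever the variables in $A$ are dependent. Since $T^*_{A,\sigma}$ is bounded in probability under independence, the p-value tends to $0$. The BH rule rejects every hypothesis whose p-value is at most $\alpha/m$. ∎

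## References

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc Amer Math Soc* 6:170–176.

Benjamini Y, Hochberg Y (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J R Stat Soc B* 57:289–300.

Benjamini Y, Yekutieli D (2001) The control of the false discovery rate in multiple testing under dependency. *Ann Statist* 29:1165–1188.

Borell C (1974) Convex measures on locally convex spaces. *Ark Mat* 12:239–252.

Botev ZI, Grotowski JF, Kroese DP (2010) Kernel density estimation via diffusion. *Ann Statist* 38:2916–2957.

Dobriban E (2026) The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Efron B (1965) Increasing properties of Pólya frequency functions. *Ann Math Statist* 36:272–279.

Fefferman C, Jodeit M, Perlman MD (1972) A spherical surface measure inequality for convex sets. *Proc Amer Math Soc* 33:114–119.

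Hargé G (1999) A particular case of correlation inequality for the Gaussian measure. *Ann Probab* 27:1939–1951.

Lehmann EL (1966) Some concepts of dependence. *Ann Math Statist* 37:1137–1153.

Lei L (2026) How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Li X, Ding P, Rubin DB (2018) Asymptotic theory of rerandomization in treatment–control experiments. *Proc Natl Acad Sci USA* 115:9157–9162.

Pfister N, Bühlmann P, Schölkopf B, Peters J (2018) Kernel-based tests for joint independence. *J R Stat Soc B* 80:5–31.

Póczos B, Ghahramani Z, Schneider J (2012) Copula-based kernel dependency measures. arXiv:1206.4682.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci Math (Szeged)* 34:335–343.

Roy A, Ghosh AK, Goswami A, Murthy CA (2019) Some new copula based distribution-free tests of independence among several random variables. arXiv:1903.08987.

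Royen T (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J Theor Stat* 48:139–145.

Sarkar SK (1998) Some probability inequalities for ordered MTP₂ random variables: a proof of the Simes conjecture. *Ann Statist* 26:494–504.

Saumard A, Wellner JA (2018) Efron's monotonicity property for measures on ℝ². *J Multivariate Anal* 166:212–224.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J Amer Statist Assoc* 62:626–633.

Šidák Z (1971) On probabilities of rectangles in multivariate Student distributions: their dependence on correlations. *Ann Math Statist* 42:169–175.

Simes RJ (1986) An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73:751–754.

Székely GJ, Rizzo ML, Bakirov NK (2007) Measuring and testing dependence by correlation of distances. *Ann Statist* 35:2769–2794.

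van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Wei Z (2026) Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Zhang X (2026) Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.
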